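# A QUASI-POLYNOMIAL APPROXIMATION SCHEME FOR TSP ON METRICS WITH BOUNDED GLOBAL GROWTH

Claude

*Autonomous unpublished manuscript*

**Abstract.** The correlation dimension of Chan and Gupta [*SIAM J. Comput.*, 41 (2012), pp. 587–617] bounds the growth of a metric on average, and so permits dense regions that the doubling dimension forbids. For $n$-point metrics of correlation dimension at most $k$, they gave a randomized $(1+\varepsilon)$-approximation for the traveling salesman problem (TSP) with running time $\exp\{(\varepsilon^{-1}2^{\sqrt{\log n\log\log n}})^{4k}\}$, and asked for a faster one. For every $k\ge2$, we give a deterministic $(1+\varepsilon)$-approximation with running time $n^{(k/\varepsilon)^{O(k)}(\log\log n)^k}$. We also give a reduction from bounded-degree Hamiltonicity in which the same factor $(\log\log n)^k$ appears. It shows that a polynomial-time approximation scheme for every fixed $k$ would decide 3SAT with $\nu$ clauses in time $2^{O(\nu/\log^c\nu)}$ for every constant $c$.

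**Key words.** traveling salesman problem, approximation schemes, correlation dimension, spanners, treewidth

**AMS subject classifications.** 68W25, 68Q17

## 1. Introduction

This paper shows that TSP on metrics of bounded correlation dimension can be approximated to any fixed accuracy in slightly more than polynomial time. The input is a metric $M=(V,d)$ on $n$ points. We seek a shortest closed walk through all of them and denote its length by $\mathsf{OPT}$.

The problem is MAX-SNP hard when all distances are 1 or 2 [PY93], and in Euclidean spaces of high dimension [Tre00]. In fixed Euclidean dimension it has a polynomial-time approximation scheme (PTAS) [Aro98, Mit99]. For bounded doubling dimension, Talwar [Tal04] gave a quasi-polynomial scheme, and Bartal, Gottlieb, and Krauthgamer [BGK16] gave a PTAS.

These algorithms need every neighborhood to be low-dimensional. Chan and Gupta [CG12] proposed the *correlation dimension*, which asks for this only on average. It is at most nine times the doubling dimension, yet a metric of bounded correlation dimension can contain an arbitrary metric on about $\sqrt n$ points. Their main theorem is a randomized $(1+\varepsilon)$-approximation for dimension $k$ that runs in time

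$$\exp\bigl\{(\varepsilon^{-1}2^{\sqrt{\log n\log\log n}})^{4k}\bigr\}.\tag{1.1}$$

This is subexponential but not quasi-polynomial. They left a substantial improvement open, and we know of none since.

### 1.1. Our results and techniques

Write $\dim_C(M)$ for the correlation dimension, which is defined in section 2.

**THEOREM 1.1 (approximation scheme for TSP).** *There is a deterministic algorithm that, given $k\ge2$, $0<\varepsilon<1$, and a metric $M$ on $n\ge4$ points with $\dim_C(M)\le k$, finds a tour of length at most $(1+\varepsilon)\mathsf{OPT}$ in time*
$$n^{(k/\varepsilon)^{O(k)}(\log\log n)^k}.$$

For fixed $k$ and $\varepsilon$, the logarithm of the running time falls from $2^{\Theta(\sqrt{\log n\log\log n})}$ in (1.1) to $O(\log n\,(\log\log n)^k)$. Dimensions below 2 are covered by taking $k=2$.

Call a metric *$q$-sparse* if each ball of radius $R$ has a spanning tree of length at most $qR$. The algorithm cuts the input into $q$-sparse pieces, with $q$ of order $\log n\,(\log\log n)^{k-1}$, at a total cost of $O(\varepsilon)\mathsf{OPT}$. It solves the pieces using the next theorem, which makes no assumption on dimension.

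**THEOREM 1.2 (spanners of small treewidth).** *For $q\ge2$ and $0<\varepsilon<1$, every $q$-sparse metric has a $(1+\varepsilon)$-spanner of treewidth $O(\varepsilon^{-3}q\log q)$. The spanner and a tree decomposition can be found in polynomial time.*

Removing the powers of $\log\log n$ from Theorem 1.1 would have consequences for satisfiability.

**THEOREM 1.3 (a barrier to polynomial time).** *There are absolute constants $\varepsilon_0,a>0$ with the following property. Fix a rational $k\ge2$ and $0\le c\le k$. Suppose that TSP on metrics with $\dim_C\le k$ has a $(1+\varepsilon_0)$-approximation running in time $n^{O((\log\log n)^{k-c})}$. Then 3SAT with $\nu$ clauses can be decided in time $2^{O(\nu/\log^{c-a}\nu)}$.*

Thus, if there is a constant $b$ for which 3SAT has no $2^{O(\nu/\log^b\nu)}$-time algorithm, then the power of $\log\log n$ in Theorem 1.1 is optimal up to an additive constant, and there is no PTAS for large $k$.

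We state this as a reduction and do not assume the exponential time hypothesis, because recent preprints [Pre26a, Pre26b] report $2^{o(n)}$-time algorithms for TSP. The saving in their exponents is a small fractional power of $\log n$. A PTAS for every $k$ would save an arbitrarily large power for 3SAT.

### 1.2. Related work

Cutting off dense balls, recognized by their minimum spanning trees, is due to [BGK16]. Gottlieb [Got15] used decompositions into sparse sets to build light spanners. Both papers rely on the doubling property to pay for the cuts. We pay with a Cauchy–Schwarz estimate on close pairs, adapted from [CG12, Lemma 6.8]. We choose the cuts by region growing [LR99, GVY96].

For bounded correlation dimension, Le [Le20] constructed spanners whose length is $\tilde O(\sqrt n)$ times that of a minimum spanning tree. We bound a different quantity, in which each vertex pays only for its longest edge. Our spanner is the greedy spanner [ADD+93] of a net-based graph [CGMZ05]. Its analysis uses the sum of cluster diameters as a potential, an idea from Borradaile, Le, and Wulff-Nilsen [BLW19] and Le and Solomon [LS20]. We prove directly the version we need, which holds for every subset of an arbitrary metric.

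Hiding a dense set behind a long path and auxiliary clusters is a device from [CG12, sections 2.3 and 3]. Our reduction applies it at many scales at once.

## 2. Correlation dimension: Definition and preliminaries

Let $\mathbf B(x,r)$ be the closed ball of radius $r$ about $x$, and let $\mathbf B_U(x,r)=\mathbf B(x,r)\cap U$. An *$s$-packing* is a set whose pairwise distances exceed $s$. An *$s$-net* is a maximal $s$-packing. For a set $N$, put
$$F_N(r)=\sum_{x\in N}|\mathbf B_N(x,r)|.$$
This counts the ordered pairs of $N$ at distance at most $r$.

**DEFINITION 2.1 (see [CG12]).** *We have $\dim_C(M)\le k$ if $F_N(2r)\le2^kF_N(r)$ for every net $N$ of $M$, at any scale, and every $r>0$.*

An edge $uv$ has length $d(u,v)$, and $w(\cdot)$ denotes total length. A *$c$-spanner* is a graph on the points whose shortest-path distances are at most $c$ times the metric distances. We write $\mathrm{mst}(Z)$ and $\mathrm{tsp}(Z)$ for the lengths of a minimum spanning tree and a shortest tour of $Z$. Doubling and shortcutting give the following fact.

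**FACT 2.2.** *If a connected graph $H$ contains $Z$ among its vertices, then $\mathrm{mst}(Z)\le\mathrm{tsp}(Z)\le2w(H)$. An $s$-packing in $Z$ has at most $\max\{1,\mathrm{tsp}(Z)/s\}$ points.*

The analysis of our algorithm uses the dimension only through the next lemma.

**LEMMA 2.3 (few close pairs).** *If $\dim_C(M)\le k$ and $P\subseteq V$ is an $s$-packing, then $F_P(2^ts)\le2^{kt}(1+\mathsf{OPT}/s)$ for every integer $t\ge0$.*

*Proof.* Extend $P$ to an $s$-net $N$. Then $F_P(2^ts)\le F_N(2^ts)\le2^{kt}F_N(s)=2^{kt}|N|$. Now apply Fact 2.2. ∎

We also use two known results on treewidth. The first is the standard recursion on balanced separators [RS95]. The second follows from the rank-based method [BCKN15]; see [Le20, Appendix D].

**FACT 2.4.** *Suppose that for every set $A$ of at least two vertices of a graph, one can find in polynomial time at most $t$ vertices whose deletion leaves at most $|A|/2$ vertices of $A$ in each component. Then a tree decomposition of width $O(t)$ can be found in polynomial time.*

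**FACT 2.5.** *Given a connected $n$-vertex graph with nonnegative edge lengths and a tree decomposition of width $t$, a shortest closed walk through all vertices can be found deterministically in time $2^{O(t)}n^{O(1)}$.*

## 3. A barrier to polynomial time

In this section we prove Theorem 1.3. The later sections do not depend on it. Call an $m$-vertex graph *$\beta$-far* if every cyclic order of its vertices has at least $\beta m$ consecutive pairs that are not edges.

**THEOREM 3.1.** *Fix an integer $\Delta\ge2$, a number $\beta>0$, and a rational $k\ge2$. Let $\Gamma$ be a graph of maximum degree at most $\Delta$ on $m$ vertices, with $m$ sufficiently large. In time $2^{O(m/\log^km)}$ one can construct a number $W$ and a metric on $2^{\Theta(m/\log^km)}$ points with $\dim_C\le k$ such that*

1. *if $\Gamma$ is Hamiltonian, then $\mathsf{OPT}\le(3+o(1))W$;*
2. *if $\Gamma$ is $\beta$-far, then $\mathsf{OPT}\ge(3+\beta-o(1))W$.*

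The idea is that balls in $\Gamma$ remain small up to a radius $D=\Theta(\log m)$, by which point Definition 2.1 allows the number of close pairs to have grown by a factor $D^k$. Spreading copies of $\Gamma$ over $L$ scales gains a further factor $L$. Hence we can afford $m\approx LD^k$.

### 3.1. The construction

Let $D=2^\lambda$ be the largest power of two with $(\Delta+5)^D\le\sqrt m$. Identify the vertices of $\Gamma$ with the residues modulo $m$. Give the edges of $\Gamma$ length 1, and add edges of length 2 from each $x$ to $2x$ and to $2x+1$. Let $J$ be the resulting shortest-path metric, truncated at $D$. It has three properties.

- **(J1)** $\mathrm{tsp}(J)=m$ if $\Gamma$ is Hamiltonian, and $\mathrm{tsp}(J)\ge(1+\beta)m$ if $\Gamma$ is $\beta$-far. Indeed, nonadjacent vertices of $\Gamma$ are at distance at least 2.
- **(J2)** A ball of radius less than $D$ has at most $\sqrt m$ points, since all degrees are at most $\Delta+4$.
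- **(J3)** For $u<D$, a $u$-packing has at most $2m\,2^{-u/4}$ points. Indeed, the balls of radius $u/2$ about its points are disjoint. Each contains the $2^{\lfloor u/4\rfloor}$ residues reached by following $\lfloor u/4\rfloor$ added edges.

Fix an integer $C\ge\max_{v\ge0}2^{(k+2)v+8-2^v/4}$, and set
$$L=\lceil Cm/D^k\rceil,\qquad W=2^{10L},\qquad t_0=2^{L+2\lambda}=W^{1/10+o(1)}.$$
Let $g(l)=2^{kl-4}(1-2^{l-\lambda-1})$ for integers $0\le l\le\lambda$. Put $g(l)=0$ for $l<0$ and $g(l)=g(\lambda)$ for $l>\lambda$. Then $g$ is nondecreasing, and $\psi(l):=g(l+1)-2^kg(l)$ satisfies
$$\psi(-1)\le\tfrac1{16},\qquad\psi(l)\le0\ \ (l\ne-1),\qquad\psi(\lambda-1-v)=-2^{k(\lambda-v)-v-6}\ \ (0\le v<\lambda).\tag{3.1}$$

Our metric consists of *beads*. Each bead is a small metric with a position on the real line. Two points in different beads are at distance equal to the difference of the positions. The beads are grouped into the following *parts*, laid out in this order with gaps of $3t_0$ between consecutive parts.

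1. *Path.* This part has $W+1$ one-point beads at spacing 1.
2. *Necklaces.* For $1\le i\le L$, necklace $i$ has $m_i=\lfloor W/(2^iLm)\rfloor$ beads at spacing $3D2^i$. Each is a copy of $J$ scaled by $2^i$.
3. *Blocks.* For $0\le i\le L+\lambda$ and $0\le l\le\lambda$, let $a_{il}=W2^{-i}(g(l)-g(l-1))$ and $\sigma_{il}=\lceil a_{il}^{1/4}\rceil$. Block $(i,l)$ is a single bead with $\sigma_{il}$ groups of $\sigma_{il}$ points. Distances are $2^i$ within a group and $2^{i+l}$ between groups.

The diameter of a bead is at most its distance to any other bead, so the triangle inequality holds. The blocks contain $W^{1/2+o(1)}$ points in all. The metric has $\Theta(W)$ points and can be built in time $W^{O(1)}$.

### 3.2. Bounding the dimension

The 123 theorem of Alon and Yuster [AY95] says that independent, identically distributed real random variables satisfy
$$\Pr[|\xi-\xi'|\le2t]\le3\Pr[|\xi-\xi'|\le t]\qquad(t>0).$$
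Apply it to the position of a uniformly random point of a set $P$. We obtain
$$F_P(2t)\le3F_P(t)\quad\text{whenever any two points of $P$ in the same bead are within distance $t$.}\tag{3.2}$$

**LEMMA 3.2.** *The metric has correlation dimension at most $k$.*

*Proof.* Let $N$ be an $r$-net and let $t>0$. All distances are at least 1, so we may assume $r\ge1/2$. If $\max\{r,t\}\ge t_0$, then (3.2) applies to $N$, and we are done.

Otherwise, different parts are more than $\max\{r,2t\}$ apart. So $N$ restricts to an $r$-net of each part, and $F_N(t)$ and $F_N(2t)$ are sums over the parts. Define the *excess* of a part to be its contribution to $F_N(2t)-2^kF_N(t)$. Choose integers $j,p$ with $2^{j-1}\le r<2^j$ and $2^p\le t<2^{p+1}$. Put $U=W2^{-j}\ge W/t_0$.

*Path.* It contains at least $W/(2r+1)\ge U/4$ net points. By (3.2) and $2^k\ge4$, its excess is at most $-U/4$.

*Blocks.* If $i\ge j$, all of block $(i,l)$ lies in $N$. If $i<j$, at most one point of each group does. The number of its net pairs within any distance $t'$ is therefore
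$$a_{il}\cdot\mathbf 1[\,i\ge j\text{ and }2^{i+l}\le t'\,]+O(\sigma_{il}^3).$$
The error terms sum to $W^{3/4+o(1)}=o(U)$. Hence the total excess of the blocks is
$$\sum_{i=j}^{L+\lambda}W2^{-i}\psi(p-i)+o(U).\tag{3.3}$$
By (3.1), at most one term of this sum is positive, and that term is at most $U/16$.

*Necklaces.* If $D2^i\le\max\{r,t\}$, necklace $i$ has nonpositive excess by (3.2). For each remaining necklace we have $i+\lambda\ge j$. Its spacing exceeds $2t$, so only pairs within a bead count. By (J2), those with $D2^i>2t$ have total excess at most
$$\sum_{i\ge j-\lambda}W2^{-i}\sqrt m/L\le2UD\sqrt m/L=o(U).$$

At most one necklace is left, and it has $i+\lambda=p+1$ and $D2^i>r$. Put $i'=\max\{i,j\}$ and $v=i'-i$. Then $0\le v\le\lambda$ and $j\le i'\le L+\lambda$. Each of its beads contains at most $2m\,2^{-2^v/8}$ net points. This is trivial for $v=0$, and otherwise follows from (J3) with $u=r/2^i\ge2^{v-1}$. Since $m/L\le2^{k\lambda}/C$, the excess of this necklace is at most
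$$4m_im^2\,2^{-2^v/4}\le W2^{-i'}\,2^{k\lambda+v+2-2^v/4}/C\le W2^{-i'}\,2^{k(\lambda-v)-v-6}.$$
If $v<\lambda$, this bound is canceled by term $i'$ of (3.3), because $p-i'=\lambda-1-v$. If $v=\lambda$, it is at most $U/64$.

The total excess is thus at most $(-\frac14+\frac1{16}+\frac1{64}+o(1))U<0$. ∎

### 3.3. The length of the optimal tour

*Proof of Theorem 3.1.* It remains to estimate $\mathsf{OPT}$. The positions span an interval of length $\ell=(1+o(1))W$, and $\sum_im_i2^im=(1-o(1))W$. Walking out and back and touring each bead gives
$$\mathsf{OPT}\le2\ell+\sum_im_i2^i\,\mathrm{tsp}(J)+o(W).$$
By (J1), this proves the first assertion.

Conversely, project any tour onto the line. It covers the whole interval at least twice. Consider a bead of necklace $i$, and suppose the tour visits it in $\kappa$ maximal runs. These runs have total length at least $2^i(\mathrm{tsp}(J)-\kappa D)$.

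Take the window of length $D2^i$ centered at this bead. Each of the $2\kappa$ edges leaving the bead projects onto at least half of the window. So the projection has length at least $\kappa D2^i$ there, in place of the $2D2^i$ already counted. The windows are disjoint and lie inside the interval. Hence
$$\mathsf{OPT}\ge2\ell+\sum_im_i2^i(\mathrm{tsp}(J)-2D),$$
and (J1) gives the second assertion. ∎

*Proof of Theorem 1.3.* We use the following known reduction. There are constants $a,\Delta,\beta$ and a polynomial-time map from 3-CNF formulas with $\nu$ clauses to graphs of maximum degree at most $\Delta$ on $m=O(\nu\log^a\nu)$ vertices. Satisfiable formulas give Hamiltonian graphs, and unsatisfiable ones give $\beta$-far graphs. This is the quasi-linear PCP of Dinur [Din07], followed by the linear-size reductions of Papadimitriou and Yannakakis [PY91, PY93]; see also [KMR97].

Let $\varepsilon_0=\beta/4$ and apply Theorem 3.1. A $(1+\varepsilon_0)$-approximation distinguishes the two cases. Since $\log n=\Theta(m/\log^km)$, the total time is $2^{O(m/\log^cm)}=2^{O(\nu/\log^{c-a}\nu)}$. ∎

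## 4. Spanners with small total range

From now on $\varepsilon\le1/4$ is a power of $1/2$, and $\delta=\varepsilon/32$. Let $X$ be any finite metric whose distances exceed 1. Choose $2^i$-nets $N_i$ of $X$ with $N_{i+1}\subseteq N_i$, by extending each net to the next finer one. Thus $N_i=X$ for $i\le0$. An edge $uv$ is *net-respecting* if $u,v\in N_i$ whenever $2^i\le\delta\,d(u,v)$.

The *range* $\rho(v)$ of a vertex in a graph $G$ is the length of its longest edge, or 0 if it has none. The *total range* is $\|G\|=\sum_v\rho(v)$. If all edges are net-respecting, then distinct vertices satisfy
$$d(u,v)>\tfrac\delta2\min\{\rho(u),\rho(v)\}.\tag{4.1}$$

A spanner of small stretch may have to be much longer than a minimum spanning tree, as a uniform metric shows. Its total range, however, can always be kept small.

**THEOREM 4.1 (small total range).** *One can construct in polynomial time a $(1+3\varepsilon)$-spanner $G$ of $X$, with net-respecting edges, whose induced subgraphs satisfy*
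$$\|G[Z]\|\le K\,\mathrm{mst}(Z)\quad\text{for every }Z\subseteq X.$$
*Here $K=c_0\varepsilon^{-3}$ for an absolute constant $c_0\ge1$.*

### 4.1. The construction

Scan the net-respecting pairs $uv$ in nondecreasing order of length. Add $uv$ to $G$ if the current distance between $u$ and $v$ in $G$ exceeds $(1+\varepsilon)d(u,v)$.

**LEMMA 4.2.** *The graph $G$ is a $(1+3\varepsilon)$-spanner. For each edge $ab$ of $G$, every walk from $a$ to $b$ in $G$ that avoids this edge is longer than $(1+\varepsilon)d(a,b)$.*

*Proof.* We first show, by induction on $\ell=d(u,v)$, that $u$ and $v$ are joined by a net-respecting path of length at most $(1+24\delta)\ell$. Choose $i$ with $2\delta\ell\le2^i<4\delta\ell$, and choose $u',v'\in N_i$ within $2^i$ of $u,v$. Then $d(u',v')\le(1+8\delta)\ell\le2\ell$, so $u'v'$ is net-respecting. By induction, the paths from $u$ to $u'$ and from $v'$ to $v$ cost at most $8\delta\ell$ each. This proves the claim, so $G$ has stretch at most $(1+\varepsilon)^2\le1+3\varepsilon$.

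On any cycle of $G$, the edge added last is a longest one. By the greedy rule, the cycle is more than $2+\varepsilon$ times as long as that edge. The second assertion follows. ∎

### 4.2. Bounding the total range

Fix $Z$ with $|Z|\ge2$. By Lemma 4.2, $G$ contains a tree $T$ through $Z$ with $w(T)\le2\,\mathrm{mst}(Z)$. Call the edges of $G[Z]$ outside $T$ *chords*. For $r=2,4,8,\dots$, let $A_r$ be the set of endpoints of chords with length in $(r/2,r]$. Then
$$\|G[Z]\|\le2w(T)+\sum_rr|A_r|.\tag{4.2}$$

Subdivide the edges of $T$ into edges of length at most $\varepsilon/1024$, and let $\Omega$ be the vertex set of the subdivided tree. For the rest of this section, distances, balls, and diameters refer to shortest paths in the subdivided $G$.

An *$s$-scaffold* is a family of nonempty subsets of $\Omega$, called *cells*, such that

1. each cell has diameter at most $s$;
2. the intersection graph of the cells is connected;
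3. each point of $Z$ is within distance $s$ of a cell.

Its *cost* is the sum of the diameters of its cells. Let $\Phi(s)$ be the least cost of an $s$-scaffold. This function is nonnegative and nonincreasing. Taking the subdivided edges as cells shows that $\Phi(\varepsilon/1024)\le w(T)$. *Merging* several cells, that is, replacing them by their union, preserves properties 2 and 3.

Given a point $a$, say that a cell *crosses* $t$ if it has points both inside and outside $\mathbf B(a,t)$. The values crossed by a cell form an interval no longer than its diameter. A connected family with points both inside and outside $\mathbf B(a,t)$ has a cell that crosses $t$.

Fix $r$ with $A_r\ne\emptyset$, and put
$$s=\varepsilon r/1024,\qquad\Delta_r=\Phi(s)-\Phi(64r).$$
Let $Y$ be a $30r$-net of $A_r$. Each of the next two lemmas turns an optimal $s$-scaffold into a $64r$-scaffold.

**LEMMA 4.3.** $\Delta_r\ge2s|A_r|-62r|Y|$.

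*Proof.* The set $A_r$ has at least two points, and by (4.1) they are pairwise more than $8s$ apart. So about each $a\in A_r$, every $t\in[s,3s]$ is crossed by some cell. It follows that the cells contained in $\mathbf B(a,4s)$ cost at least $2s$. These balls are disjoint.

Assign each $a$ to a point of $Y$ within distance $30r$. For each $y\in Y$, merge all the cells contained in the balls of the points assigned to $y$. Each merged cell has diameter at most $62r$. ∎

**LEMMA 4.4.** $\Delta_r\ge\varepsilon r|Y|/8$.

*Proof.* We treat the points $a\in Y$ in turn and save at least $\varepsilon r/8$ at each, keeping the family connected. We change only the set $\mathcal B$ of cells that meet $\mathbf B(a,10r)$. Since $Y$ is a $30r$-packing, earlier steps neither alter these cells nor create a cell that meets this ball.

Let $ab$ be a chord of length $\ell\in(r/2,r]$. Choose cells $C_a,C_b\in\mathcal B$ within distance $s$ of $a$ and $b$.

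*Case 1: $C_a$ and $C_b$ are connected within $\mathcal B$.* Take a simple path of cells $C_a=C_1,\dots,C_p=C_b$ in $\mathcal B$, and let $\sigma$ be its cost. Choose $x_0\in C_1$ within $s$ of $a$, points $x_i\in C_i\cap C_{i+1}$, and $x_p\in C_p$ within $s$ of $b$. Join $a,x_0,\dots,x_p,b$ by shortest paths. Each has length at most $s<\ell$, and so avoids the chord. By Lemma 4.2,
$$\sigma+2s>(1+\varepsilon)\ell.$$
Adding the chord gives a closed walk of length at most $\sigma+2s+\ell$ through all the $x_i$. Every point of $C_i$ is within $s$ of $x_i$, so $\bigcup_iC_i$ has diameter at most $(\sigma+\ell)/2+3s$. Merging these cells saves at least
$$(\sigma-\ell)/2-3s\ge\varepsilon r/4-4s\ge\varepsilon r/8.$$

In the remaining cases, $C_a$ and $C_b$ lie in different components $\mathcal K_a,\mathcal K_b$ of $\mathcal B$. The whole family is connected, so both components have points outside $\mathbf B(a,10r)$. Hence, for every $t\in[2r,10r]$, each has a cell that crosses $t$.

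*Case 2: every such $t$ is crossed by at least two cells of $\mathcal K_a$.* Then $\mathcal K_a\cup\mathcal K_b$ costs at least $3\cdot8r$, while its union has diameter at most $21r$. Merging it saves at least $3r$.

*Case 3: some such $t$ is crossed by exactly one cell $C^*$ of $\mathcal K_a$.* Delete the cells of $\mathcal K_a$ contained in $\mathbf B(a,t)$. Together they cross every value in $[s,t-s]$, so this saves at least $r$. A retained cell that meets a deleted cell belongs to $\mathcal K_a$ and crosses $t$, so it is $C^*$. The family therefore stays connected. A point of $Z$ within $s$ of a deleted cell is within $21r$ of $C^*$, which later steps leave alone.

Every merged cell has diameter at most $21r$, so the final family is a $64r$-scaffold. ∎

*Proof of Theorem 4.1.* Lemmas 4.3 and 4.4 give $r|A_r|=O(\varepsilon^{-2})\Delta_r$. The sum of $\Phi(\varepsilon r/1024)-\Phi(64r)$ over $r=2,4,\dots$ telescopes to at most $\log_2(2^{16}/\varepsilon)\,w(T)$. Now apply (4.2). ∎

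## 5. Algorithms for sparse metrics

A set $P$ is $q$-sparse if $\mathrm{mst}(\mathbf B_P(x,R))\le qR$ for all $x\in P$ and $R>0$. We show that the spanner of such a set has small separators. The partitioning procedure that finds them is used again in section 6.

### 5.1. A partitioning algorithm

Let $G$ be a graph on $X$. Fix $r>0$ and an integer $\alpha\ge1$, and put $h=r/(4\alpha)$. A vertex is *short* if its range is at most $h$, and *long* otherwise. Let $\mu(Z)$ be the sum of the ranges of the short vertices in $Z$. A *port* of a set $C$ is a vertex of $C$ with a neighbor outside $C$.

**LEMMA 5.1 (region growing).** *Given $Q\subseteq X$, one can find in polynomial time an $r$-packing $Y\subseteq Q$ and disjoint clusters $C_y$, $y\in Y$, that cover $Q$ and satisfy $y\in C_y\subseteq\mathbf B(y,2r)$. Moreover, let $S$ be the set of short ports of the clusters, and let $I$ be the set of clustered vertices that are not ports. Then*
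$$h|S|\le\mu(I)+2^{1-\alpha}\sum_{y\in Y}\mu(\mathbf B(y,2r)).\tag{5.1}$$

*Proof.* We form the clusters one at a time and mark some vertices. A vertex is *free* if it is short, unmarked, and not yet clustered. While $Q$ has an unclustered point $y$, do the following.

Let $m(t)$ be the sum of the ranges of the free vertices in $\mathbf B(y,t)$, and put $\sigma=2^{1-\alpha}m(2r)$. Some $t\in\{r,r+4h,\dots,2r-4h\}$ satisfies
$$m(t+4h)+\sigma\le2(m(t)+\sigma).$$
Otherwise $m(2r)+\sigma>2^\alpha\sigma=2m(2r)$, contrary to $\sigma\le m(2r)$.

Say that $\theta\in(t+h,t+3h)$ *hits* a free vertex $v$ if
$$d(y,v)-\rho(v)\le\theta<d(y,v)+\rho(v).$$
Only vertices with $t<d(y,v)\le t+4h$ can be hit, and each is hit by an interval of values of length at most $2\rho(v)$. By averaging, some $\theta$ hits at most
$$(m(t+4h)-m(t))/h\le(m(t)+\sigma)/h$$
vertices. Mark them, and let $C_y$ consist of the unclustered points of $\mathbf B(y,\theta)$. Since $r<\theta<2r$, only (5.1) remains to be proved.

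We claim that every short port gets marked. Consider an edge leaving a cluster, and let $C_y$ be the first cluster to receive one of its endpoints. At that step both endpoints are unclustered, one inside $\mathbf B(y,\theta)$ and one outside. So each short endpoint is either hit or already marked.

The free vertices counted by $m(t)$ join $C_y$ and are never marked. By the claim they lie in $I\cap C_y$. Summing the number of marks over the clusters gives (5.1). ∎

### 5.2. Small treewidth

*Proof of Theorem 1.2.* Scale the $q$-sparse metric so that its distances exceed 1, and let $G$ be the spanner of Theorem 4.1. We verify the hypothesis of Fact 2.4 with $t=O(Kq\log q)$. Rescaling $\varepsilon$ then gives the theorem.

Given $A$ with $|A|\ge2$, let $\mathbf B(x,3r)$ be a ball of least radius containing more than half of $A$. Then $r>0$. Apply Lemma 5.1 with $Q=\mathbf B(x,3r)$ and $\alpha=\lceil\log_2q\rceil$, and delete all ports. By minimality, each cluster contains at most half of $A$. So does the set of unclustered points, since it avoids $Q$. Every remaining component lies in one of these sets.

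It remains to count the ports. The balls $\mathbf B(y,2r)$ lie in $\mathbf B(x,5r)$, whose short vertices have all their neighbors in $\mathbf B(x,6r)$. Theorem 4.1 and sparsity give $\mu(\mathbf B(x,5r))\le6Kqr$. By Fact 2.2, $|Y|\le6q$. Hence (5.1) gives $h|S|\le78Kqr$, so $|S|=O(Kq\alpha)$.

By (4.1), the long ports form a $(\delta h/2)$-packing in $\mathbf B(x,5r)$. By Fact 2.2 there are $O(q\alpha/\varepsilon)$ of them. ∎

**COROLLARY 5.2.** *Let $P$ be a $q$-sparse subset of an $n$-point metric, where $q\ge2$. Each of the following can be found, with length at most $1+3\varepsilon$ times the minimum, in time $2^{O(Kq\log q)}n^{O(1)}$:*

1. *a tour of $P$;*
2. *for any given nonempty point set $\Pi$, a family of walks that together visit $P$, each with both ends in $\Pi$.*

*Proof.* For the first, apply Fact 2.5 to the spanner of $P$. For the second, add one vertex joined to each $v\in P$ by an edge of length $d(v,\Pi)$. This raises the treewidth by at most one. Shortcut an optimal family so that its interior vertices lie in $P$. It then gives a closed walk in the new graph that is at most $1+3\varepsilon$ times as long. Conversely, a closed walk through all vertices splits at the new vertex into a family of the same length. ∎

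## 6. A quasi-polynomial time $(1+\varepsilon)$-approximation for TSP

We now prove Theorem 1.1. The algorithm goes through the scales from small to large and removes a region as soon as it becomes dense. Three issues arise.

*Keeping the pieces sparse.* A ball may be very dense when it is first detected. We cut it into smaller clusters, which earlier rounds have already shown to be sparse.

*Keeping the cuts small.* We do not know an optimal tour, so we maintain a graph that contains a good one. Short ports are charged to the total range that this graph loses.

*Paying for the connections.* All ports of a round are joined by one shared graph built from the nets. Its cost depends on the number of net points near dense balls, which Lemma 2.3 controls.

### 6.1. The algorithm

Scale $M$ to have diameter $4n/\varepsilon$, and let $X$ be a 4-net of $V$. A tour of $X$ extends to $V$ at an extra cost of at most $8n\le\varepsilon\mathsf{OPT}$. We work in $X$, with the nets $N_i$ of section 4.

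Define the *ancestors* of $v\in X$ as follows. Put $v^{(i)}=v$ for $i\le0$, and let $v^{(i+1)}$ be the point of $N_{i+1}$ nearest to $v^{(i)}$, with a fixed rule for ties. The path $v^{(0)},v^{(1)},\dots,v^{(i)}$ has length less than $2^{i+1}$. Its nonzero edges are net-respecting, and it has length zero if $v\in N_i$.

Let $L=\lceil\log_2(2n/\varepsilon)\rceil$. For an integer $\alpha\ge1$, let $\eta=2^{-\tau}$ be the largest power of two with $\eta\le\varepsilon/(16K\alpha)$, and put
$$\Lambda=2000\cdot2^{9k}\eta^{1-k},\qquad q=\Lambda L/\varepsilon^2.$$
Choose the least $\alpha$ for which $2^\alpha\ge48qL$. Since $q\le\varepsilon^{-O(k)}\alpha^{k-1}L$, we have $\alpha=O(\log L+k\log(k/\varepsilon))$. Therefore
$$Kq\log q\le\varepsilon^{-O(k)}L\alpha^k\le(k/\varepsilon)^{O(k)}\log n\,(\log\log n)^k.\tag{6.1}$$

**Algorithm 1: Decomposition into sparse pieces.** Let $U_0=X$, and let $G_0$ be the spanner of Theorem 4.1. For $j=0,1,\dots$, perform the following round with $r=2^j$.

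1. If $U_j\subseteq\mathbf B(x,2r)$ for some $x\in X$, set $j^*=j$ and stop.
2. Call $x\in U_j$ *dense* if $\mathrm{mst}(\mathbf B_{U_j}(x,8r))>8qr$. Let $Q_j$ be the union of the sets $\mathbf B_{U_j}(x,8r)$ over all dense $x$.
3. Apply Lemma 5.1 to $G_j,Q_j,r,\alpha$. The *piece* of a cluster $C_y$ is $U_j\cap C_y$.
4. For each port $v$, take its ancestor path up to the *root* $v^{(j+4)}$. Let $R_j$ be the set of roots. The *connector* $H_j$ is the union of these paths and a spanning forest of the graph on $R_j$ that joins roots within distance $68r$.
5. Let $U_{j+1}=(U_j\setminus\bigcup_yC_y)\cup R_j$. Obtain $G_{j+1}$ from $G_j$ by deleting the edges with both ends in the same cluster and then adding $H_j$.

The algorithm stops with $j^*\le L$. Every edge of every $G_j$ is net-respecting. The roots of two ports of one cluster are within $32r+4r+32r$ of each other, so *all ports of a cluster lie in one component of $H_j$*. Every component of $H_j$ contains a port and a root.

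Let $f_j$ be the length of the union of the ancestor paths in step 4, plus $68r|R_j|$. Then $w(H_j)\le f_j$. Put $f=\sum_{j<j^*}f_j$.

**THEOREM 6.1.** *If $\dim_C(M)\le k$ and $k\ge2$, then Algorithm 1 has the following properties.*

- **(A1)** *The set $U_{j^*}$ and all pieces are $12q$-sparse.*
- **(A2)** *The solutions given by Corollary 5.2 for these sets can be combined in polynomial time into a tour of $X$ of length at most $(1+3\varepsilon)^2\mathsf{OPT}+6f$.*
- **(A3)** $f\le4\varepsilon\mathsf{OPT}$.

We prove these in the next three subsections.

### 6.2. The pieces are sparse

**LEMMA 6.2.** *Let $0\le j\le j^*$, let $i<j$ be an integer, and let $x\in X$. Every $P\subseteq\mathbf B_{U_j}(x,2^{i+2})$ has $\mathrm{mst}(P)\le24q2^i$.*

*Proof.* The diameter of $P$ is at most $8\cdot2^i$. If $i<0$, then $P$ has at most one point, because $X$ is a 4-packing.

Suppose $i\ge0$. At most one point of $P$ lies in $N_{i+4}$. Any other point $x'\in P$ is not a root in round $i$ or later. So it belongs to $U_i$ and was not clustered in round $i$. In particular, it was not dense in that round. Since $P\setminus N_{i+4}\subseteq\mathbf B_{U_i}(x',8\cdot2^i)$, Fact 2.2 gives $\mathrm{mst}(P\setminus N_{i+4})\le16q2^i$. Attaching the remaining point costs at most $8\cdot2^i$. ∎

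To prove (A1), let $P$ be any subset of $U_j$ lying in a ball of radius $2^{j+1}$, and consider a ball of radius $R$ in $P$. If $R\ge2^{j+1}$, apply the lemma with $i=j-1$. Otherwise apply it with $2^{i+1}\le R<2^{i+2}$. In both cases the spanning tree has length at most $12qR$.

The case $i=j-1$ and Fact 2.2 also show that
$$\text{each point of $X$ is within $2^{j+1}$ of at most $24q$ cluster centers of round $j$.}\tag{6.2}$$

### 6.3. Splitting and combining tours

We use the following parity correction. Suppose the odd-degree vertices of a multigraph all lie in $H_j$, with an even number in each component. Then some subgraph of $H_j$ has exactly these vertices as its odd-degree vertices. Add the edges of this subgraph once and all other edges of $H_j$ twice. All degrees become even, at a cost of at most $2f_j$.

For the analysis, we construct closed walks $T_j$ in $G_j$ that visit $U_j$. Choose $T_0$ with $w(T_0)\le(1+3\varepsilon)\mathsf{OPT}$.

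Given $T_j$ with $j<j^*$, a *pass* is a maximal subwalk lying in one cluster of round $j$. It may be a single vertex. By step 1, no cluster contains all of $T_j$, so each pass begins and ends at ports of its cluster. Each cluster has a pass, because it contains its center, which belongs to $U_j$. Let $b_j$ be the total length of the passes.

**LEMMA 6.3.** *There is a closed walk $T_{j+1}$ in $G_{j+1}$ that visits $U_{j+1}$ and satisfies $w(T_{j+1})\le w(T_j)-b_j+2f_j$.*

*Proof.* Remove the edges of the passes from $T_j$. The ends of each pass lie in one component of $H_j$, so the parity correction applies. The resulting multigraph is connected. Indeed, every pass can be replaced by a path in $H_j$, and every component of $H_j$ contains all the ports of some cluster, hence an end of a pass. The multigraph contains $R_j$ and all unclustered points of $U_j$. Let $T_{j+1}$ be an Euler tour of it. ∎

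Summing over the rounds gives
$$w(T_{j^*})+\sum_{j<j^*}b_j\le(1+3\varepsilon)\mathsf{OPT}+2f.\tag{6.3}$$

To prove (A2), apply the first part of Corollary 5.2 to $U_{j^*}$. Apply the second part to each piece, with $\Pi$ the set of ports of its cluster. The walk $T_{j^*}$ and the passes are feasible solutions to these problems. So the computed solutions have total length at most $1+3\varepsilon$ times the right side of (6.3).

Now go through the rounds in reverse. Given a tour of $U_{j+1}$, add the walks computed for the pieces of round $j$ and apply the parity correction. The result is connected, since each added walk ends in $H_j$ and each component of $H_j$ contains a point of $R_j\subseteq U_{j+1}$. Shortcutting an Euler tour gives a tour of $U_j$. The corrections cost at most $2f$ in all, and (A2) follows from $2(1+3\varepsilon)+2\le6$.

### 6.4. Paying for the connectors

Let $S_j,I_j,\mu_j$ be the objects of Lemma 5.1 in round $j$. Let $W_j$ be an $(88\cdot2^j)$-net of the dense points of that round. We call its points *witnesses*. We bound $f_j$ in terms of $|S_j|$ and $|W_j|$, and then bound these two quantities.

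**LEMMA 6.4 (cost of one round).** *With $r=2^j$,*
$$f_j\le2\eta r|S_j|+\sqrt{\Lambda\,r|W_j|\,\mathsf{OPT}}.$$

*Proof.* If there are no dense points, then $f_j=0$, so assume $W_j\ne\emptyset$. Since $K\ge8$, we have $2^{j-\tau}=\eta r\le\delta r/(4\alpha)$. As $G_j$ is net-respecting, every long port lies in $N_{j-\tau}$. Hence the ancestor paths up to level $j-\tau$ cost at most $2\eta r|S_j|$ in total.

Let $n_i$ be the number of distinct level-$i$ ancestors of ports. The rest of $f_j$ is at most
$$\sum_{i=j-\tau}^{j+3}2^{i+1}n_i+68r\,n_{j+4}\le5\sum_{i=j-\tau}^{j+4}2^in_i.\tag{6.4}$$

Each of these ancestors is within $32r$ of a port. That port is within $2r$ of a center, which is within $8r$ of a dense point, which is within $88r$ of a witness. So the level-$i$ ancestors split into $|W_j|$ classes of diameter at most $260r\le2^{j+9}$. They also form a $2^i$-packing. By the Cauchy–Schwarz inequality and Lemma 2.3,
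$$\frac{n_i^2}{|W_j|}\le2^{k(j+9-i)}\Bigl(1+\frac{\mathsf{OPT}}{2^i}\Bigr)\le2^{k(j+9-i)}\,\frac{5\,\mathsf{OPT}}{2^i}.$$
The last step uses $2^i\le16r$ and $\mathsf{OPT}>4r$, which holds because the algorithm did not stop in step 1. Thus
$$2^in_i\le2^{(k-1)(j-i)/2}\sqrt{5\cdot2^{9k}\,r|W_j|\,\mathsf{OPT}}.$$
Since $k\ge2$, the factors $2^{(k-1)(j-i)/2}$ for $i\ge j-\tau$ sum to at most $4\eta^{(1-k)/2}$. Substituting into (6.4) proves the lemma. ∎

**LEMMA 6.5 (few short ports).** $\sum_j2\eta\,2^j|S_j|\le\varepsilon(\mathsf{OPT}+f)$.

*Proof.* In step 5, each vertex of $I_j$ loses all its edges. Adding $H_j$ then raises the total range by at most $2f_j$. So
$$\|G_{j+1}\|\le\|G_j\|-\mu_j(I_j)+2f_j.$$
Put $B=K\,\mathsf{OPT}+2f$. Theorem 4.1 gives $\|G_0\|\le K\,\mathsf{OPT}$. Hence $\|G_j\|\le B$ for all $j$, and $\sum_j\mu_j(I_j)\le B$. By (5.1), (6.2), and the choice of $\alpha$,
$$\sum_j\frac{2^j}{4\alpha}|S_j|\le B+2^{1-\alpha}\cdot24q\cdot LB\le2B.$$
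The sum in the lemma is therefore at most $16\eta\alpha B\le\varepsilon B/K\le\varepsilon(\mathsf{OPT}+f)$. ∎

**LEMMA 6.6 (few witnesses).** $2^j|W_j|\le(b_j+f_j)/(4q)$.

*Proof.* Put $r=2^j$, and fix a witness $x$. The clusters meeting $\mathbf B(x,8r)$ cover $\mathbf B_{U_j}(x,8r)$ and lie in $\mathbf B(x,12r)$. Form a graph from their passes, the ancestor paths of their ports, and one edge from $x$ to each root of these paths.

This graph is connected and contains $\mathbf B_{U_j}(x,8r)$. Since $x$ is dense, Fact 2.2 shows that its length exceeds $4qr$. It lies in $\mathbf B(x,44r)$, so the graphs of different witnesses are disjoint. Each edge from a witness to a root has length at most $44r$ and is paid for by the term $68r|R_j|$ of $f_j$. The graphs therefore have total length at most $b_j+f_j$. ∎

We can now prove (A3). By (6.3), $\sum_j(b_j+f_j)\le2\mathsf{OPT}+3f$. Apply Lemma 6.6 and the Cauchy–Schwarz inequality over the at most $L$ rounds:
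$$\sum_j\sqrt{\Lambda\,2^j|W_j|\,\mathsf{OPT}}\le\sqrt{\frac{\Lambda L}{4q}\,\mathsf{OPT}\,(2\mathsf{OPT}+3f)}\le\varepsilon(\mathsf{OPT}+f).$$
Together with Lemmas 6.4 and 6.5, this gives $f\le2\varepsilon(\mathsf{OPT}+f)$. Since $\varepsilon\le1/4$, we get $f\le4\varepsilon\mathsf{OPT}$. This completes the proof of Theorem 6.1. ∎

### 6.5. The running time

*Proof of Theorem 1.1.* By (A2) and (A3), after inserting the points of $V\setminus X$ we have a tour of length $(1+O(\varepsilon))\mathsf{OPT}$. We rescale $\varepsilon$ by an absolute constant.

All steps are deterministic. They take polynomial time, apart from at most $nL+1$ applications of Corollary 5.2. By (A1) and (6.1), each of these takes time
$$2^{O(Kq\log q)}n^{O(1)}\le n^{(k/\varepsilon)^{O(k)}(\log\log n)^k}.\qquad∎$$

## 7. Summary and conclusions

For fixed $k\ge2$ and $\varepsilon$, we reduced approximate TSP in correlation dimension $k$, in polynomial time, to exact TSP on graphs of treewidth $O(\log n\,(\log\log n)^k)$. In the other direction, an $n$-point metric of this dimension can encode a gap instance of bounded-degree Hamiltonicity on $\Theta(\log n\,(\log\log n)^k)$ vertices.

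Whether a PTAS exists is therefore tied to the complexity of exponential-time problems. A $2^{O(t/\log^kt)}n^{O(1)}$ bound in Fact 2.5 would give a PTAS for dimension $k$. Conversely, such a PTAS would solve the gap problem on $m$ vertices in time $2^{O(m/\log^km)}$. We have not optimized the dependence on $\varepsilon$, and its correct form remains open.
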